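# Sharp knot conditions for M-based inference on the mean function of functional data under arbitrary within-curve dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the spline M-estimator of Lima, Cao and Billor (2019) for $n$ independent curves observed at $N$ equally spaced points. The spline has order $p$ and $K\le N/p$ polynomial pieces, and the score is bounded and monotone, with a locally linear expectation. Suppose that the mean function is $C^p$, that the eigenvalues of the score covariance are bounded below, and that either the errors have a moment of some positive order or $\log K=o(n)$. We prove asymptotic normality, with a Berry–Esseen bound, whenever $K^{2p+1}\gg nN$ and $K\gg N\nu_n^2$. Here $\nu_n$ is a mean-square modulus of continuity of the score at scale $n^{-1/2}$. For odd scores and regular symmetric error distributions, both conditions are necessary if normality is to hold for all such mean functions and within-curve dependence structures. We also remove a factor $K$ from the variance term in the original consistency rate. Under logarithmically stronger knot conditions, we construct a simultaneous confidence band with asymptotically exact coverage.

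**Keywords** Bahadur representation · Berry–Esseen bound · Confidence band · Functional data analysis · M-estimator · Spline smoothing

## 1 Introduction

Spectra, pollution records and many other measurements arrive as curves sampled on a fine grid. Neighboring values on a curve can be strongly dependent, and the number $N$ of grid points often exceeds the number $n$ of curves. Heavy-tailed errors make least squares unreliable for such data, which motivates estimating the mean function with a bounded score.

For least squares, Cai and Yuan (2011) found the minimax rates, Cao et al. (2012) constructed simultaneous confidence bands (SCBs) for dense designs, and Cai and Hu (2024) treated designs from sparse to dense. Lima et al. (2019) introduced the B-spline smoothed M-estimator studied here. For splines of order $p$ with $K$ pieces, they obtained the squared $L^2$ rate $K/n+K^{-2p}$ and stated pointwise asymptotic normality when

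$$
\sqrt{(n/N)\log n}\ll K\ll\min(n^{1/3},n/N),\qquad K\log K\ll N\ll n^{(2p-1)/(2p+1)}. \tag{1}
$$

Later work on robust estimation has concentrated on rates. Kalogridis and Van Aelst (2023) showed that M-type smoothing splines attain the minimax rates, and Kalogridis et al. (2026) considered multidimensional location estimation. Under random designs, Shao and Yao (2023) obtained pointwise and $L^2$ rates for a robust local smoother. Kalogridis (2025) treated penalized splines when $K^3$, or $K^2$ for a Lipschitz score, is polynomially smaller than $n$. On the side of inference, Liu et al. (2020) constructed bands by interpolating pointwise quantile estimators, and Mostafaiy and Dawood (2026) developed a robust quadratic test. For independent scalar responses, Cattaneo et al. (2024) derived uniform Bahadur representations, under $K^2/n\to0$ up to logarithms for general local bases. To our knowledge, the set of sequences $(n,N,K)$ for which the estimator of Lima et al. is asymptotically normal has not been determined.

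There are two difficulties. First, the estimating equations are nonlinear and couple all spline coefficients, so the usual passage from an $L^2$ bound to a pointwise bound loses a power of $K$. Second, dependence can make the variance much smaller at one point than nearby. The nonlinear remainder generated nearby may then compete with the linear term.

This paper makes two contributions. The first is to replace (1) by

$$
\frac{K^{2p+1}}{nN}\to\infty\qquad\text{and}\qquad\frac{K}{N\nu_n^2}\to\infty, \tag{2}
$$

where $\nu_n^2\le C/n$ for the Huber loss and $\nu_n^2\le C/\sqrt n$ for every loss we consider. Under the assumptions of Sect. 2.3 and for a $C^p$ mean function, (2) is sufficient for asymptotic normality. If the errors have a moment of some positive order, the only upper bound on $K$ is $N/p$, and there is none on $N$. For odd scores and regular symmetric errors, (2) is also necessary for normality to hold over all admissible mean functions and dependence structures. The second contribution is a robust SCB, which is valid when (2) holds with a logarithmic margin.

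Both rest on a localization inequality obtained from exponentially weighted test functions. That device is classical for linear operators (Combes and Thomas 1973), and the locality of least-squares splines is well known (Demko et al. 1984; Huang 2003). Here it is applied to nonlinear equations whose score saturates. The connection between the regularity of a score and the size of the remainder is also classical (Bahadur 1966; He and Shao 1996).

Section 2 presents the model, the theorems and the band. Section 3 gives examples, and Sect. 4 discusses limitations. Proofs are in the Appendix.

## 2 Proposed methods

### 2.1 Model

We observe

$$
Y_{ij}=m(x_j)+e_{ij},\qquad x_j=j/N,\quad 1\le i\le n,\quad 1\le j\le N.
$$

The vectors $\boldsymbol e_i=(e_{i1},\dots,e_{iN})^{\mathrm T}$ are independent. Their laws may vary with $i$ and $n$, and their coordinates may be dependent. Following Lima et al. (2019), we call $m$ the mean function, although it is identified by the centering of the score and $Y_{ij}$ need not be integrable.

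### 2.2 B-spline smoothed M-estimator

Let $I_k=((k-1)/K,k/K]$ for $1\le k\le K$, with $0$ added to $I_1$, and put $L=N/K$. Thus $K=N_m+1$ in the notation of Lima et al. Let $\mathcal H$ be the space of $C^{p-2}$ functions that are polynomials of degree less than $p$ on each $I_k$. Its B-spline basis $\boldsymbol B=(B_1,\dots,B_{K+p-1})^{\mathrm T}$ is nonnegative and sums to one, and only $B_k,\dots,B_{k+p-1}$ are nonzero on $I_k$. The estimator is any measurable choice of

$$
\hat m\in\operatorname*{arg\,min}_{g\in\mathcal H}\sum_{i=1}^n\sum_{j=1}^N\rho\{Y_{ij}-g(x_j)\}.
$$

Minimizers exist under the assumptions below. Uniqueness is not needed.

### 2.3 Asymptotic properties

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for norms of functions on $[0,1]$, and $\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}$ for random variables. Our assumptions are as follows.

- **(C1)** The order $p\ge2$ is fixed and $N\ge pK$.
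- **(C2)** The approximation error $b=\min_{g\in\mathcal H}\|m-g\|_\infty$ is at most $1$.
- **(C3)** The loss $\rho$ is fixed and convex, and $\psi$ is a selection of its subgradient with $|\psi|\le1$.
- **(C4)** There are constants $c_0,C_0>0$ and numbers $\delta_j\in[c_0,C_0]$ such that $|\mathbb E\psi(e_{ij}+u)-\delta_ju|\le C_0u^2$ for all $i,j$ and $|u|\le c_0$.
- **(C5)** Either (a) $\max_{i,j}\mathbb E|e_{ij}|^\gamma\le C_0$ for a fixed $\gamma>0$, or (b) $\log K=o(n)$.
- **(C6)** The matrices $\mathbb G_i=(\mathbb E\psi(e_{ij})\psi(e_{il}))_{j,l}$ satisfy $\lambda_{\min}(\mathbb G_i)\ge\lambda_0>0$.

Any bounded score can be rescaled to satisfy (C3), and jumps are allowed. If $m\in C^p[0,1]$, then $b\le C\|m^{(p)}\|_\infty K^{-p}$ (de Boor 2001, Chap. XII). For large $n$, Assumptions (A1)–(A6) of Lima et al. therefore imply (C1)–(C5), while (C6) is their (A7). Positive constants $c,C$ depend only on the fixed quantities in the assumptions, and inequalities are asserted for all sufficiently large $n$.

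Dependence within a knot interval and the regularity of the score are measured by

$$
\sigma^2=\max_{i,k}\frac1{L^2}\sum_{x_j,x_l\in I_k}|(\mathbb G_i)_{jl}|,\qquad
\nu(r)=\sup_{\lambda\ge1}\frac1\lambda\max_{i,j}\|\psi(e_{ij}+\lambda r)-\psi(e_{ij}-\lambda r)\|_{(2)}.
$$

Always $\sigma^2\le4$, and $\sigma^2\le2/L$ for independent errors. Put

$$
s=\sigma/\sqrt n,\qquad \tau=\nu(s)/\sqrt n+1/n,\qquad \nu_n=\nu(n^{-1/2}).
$$

The function $\nu$ is nondecreasing and satisfies $\nu(\lambda r)\le\lambda\nu(r)$ for $\lambda\ge1$, so it is subadditive. Increments of $\psi$ lie in $[0,2]$, so (C4) gives $c\min(r,1)\le\nu(r)\le C\sqrt r$. In particular, $\tau\le C\nu_n/\sqrt n$. For Lipschitz $\psi$, we have $\nu(r)\le Cr$.

#### 2.3.1 Asymptotic consistency

**Theorem 1** (Consistency) *Assume (C1)–(C5). There is an event $\Omega$ with $P(\Omega^c)\le Ce^{-cn}$, equal to the whole sample space under (C5a), such that for $2\le q\le cn$,*

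$$
\max_k\Big\|1_\Omega\sup_{I_k}|\hat m-m|\Big\|_{(q)}\le C\Big(\sigma\sqrt{\frac qn}+\frac qn+b\Big). \tag{3}
$$

*Consequently $\|\hat m-m\|_2^2=O_P(\sigma^2/n+n^{-2}+b^2)$. Under (C5b), also*

$$
\|\hat m-m\|_\infty=O_P\Big(\sigma\sqrt{\frac{\log(2K)}n}+\frac{\log(2K)}n+b\Big).
$$

*Remark 1* For $m\in C^p$, the squared $L^2$ error is $O_P(n^{-1}+K^{-2p})$, compared with $O_P(K/n+K^{-2p})$ in Theorem 1 of Lima et al. The choice $K=\lfloor N/p\rfloor$ gives the rate $n^{-1}+N^{-2p}$ of Cai and Yuan (2011). Kalogridis and Van Aelst (2023) attained this rate with robust smoothing splines.

*Remark 2* Assumption (C5) cannot simply be deleted. Let $m=0$ and $N=pK$. Let the errors be i.i.d., satisfy (C4), and have no finite absolute moment of positive order. Then, for each fixed $n$, $\|\hat m\|_2\to\infty$ in probability as $K\to\infty$; see Sect. A.2.

#### 2.3.2 Asymptotic normality

Define

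$$
\mathbb W=\frac1L\sum_j\delta_j\boldsymbol B(x_j)\boldsymbol B(x_j)^{\mathrm T},\qquad
w_j(x)=\frac1L\boldsymbol B(x)^{\mathrm T}\mathbb W^{-1}\boldsymbol B(x_j),
$$

$$
f_i(x)=\sum_jw_j(x)\psi(e_{ij}),\qquad \bar f=\frac1n\sum_if_i,\qquad D_n(x)=\operatorname{Var}\bar f(x).
$$

This $D_n(x)$ is exactly the sandwich variance in Theorem 2 of Lima et al. When it is positive, let

$$
\kappa_n(x)=\frac{b+\tau}{\sqrt{D_n(x)}}.
$$

**Theorem 2** (Asymptotic normality) *Assume (C1)–(C5). At every $x\in[0,1]$ with $D_n(x)>0$,*

$$
\sup_t\left|P\left(\frac{\hat m(x)-m(x)}{\sqrt{D_n(x)}}\le t\right)-\Phi(t)\right|
\le C\kappa_n(x)\log\left(2+\frac1{\kappa_n(x)}\right), \tag{4}
$$

*where $\Phi$ is the standard normal distribution function. If in addition $m\in C^p[0,1]$ is fixed and (C6) and (2) hold, then, uniformly in $x$,*

$$
\frac{\hat m(x)-m(x)}{\sqrt{D_n(x)}}\xrightarrow{d}N(0,1). \tag{5}
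$$

#### 2.3.3 Necessity of the knot conditions

For the converse, fix a marginal distribution $F$, let $e\sim F$, and assume the following.

- **(C7)** The score $\psi$ is odd, $F$ is symmetric and satisfies (C4) and (C5a), and $\lambda_F=\mathbb E\psi(e)^2>0$. For some constant $C$, all $0<r\le1$ and all $|v|,|v'|\le1$,
$$
\|\psi(e+v+r)-\psi(e+v)\|_{(2)}\le C\|\psi(e+v'+r)-\psi(e+v')\|_{(2)}.
$$

Section 3 verifies (C7) for the usual losses and distributions. Let $\mathcal P_N(F)$ be the set of laws on $\mathbb R^N$ whose marginals all equal $F$ and whose score covariance has smallest eigenvalue at least $\lambda_F/2$.

**Theorem 3** (Exact range) *Assume (C1), (C3) and (C7), and let $K\to\infty$. The following are equivalent.*

1. *The convergence (5) holds for every $x\in[0,1]$, every $m\in C^p[0,1]$ and every sequence $P_n\in\mathcal P_N(F)$, when $\boldsymbol e_1,\dots,\boldsymbol e_n$ are i.i.d. with law $P_n$.*
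2. *Both conditions in (2) hold.*

*Moreover, $\nu_n^2\asymp\mathbb E\{\psi(e+n^{-1/2})-\psi(e)\}^2$.*

*Remark 3* The second condition in (2) is unrelated to spline approximation. When it fails, we construct counterexamples with $m=0$ at any prescribed $x$. Since $\nu_n\to0$, a sequence $K\le N/p$ satisfying (2) exists exactly when $N^{2p}/n\to\infty$, and then $K=\lfloor N/p\rfloor$ is one.

*Remark 4* Condition (1) does not imply the first condition in (2). An example is $p=4$, $N\asymp n^{3/4}$, $K\asymp n^{1/6}$. In this case, the proof of Theorem 3 shows that (5) fails at some $x$ for the Huber loss, independent normal errors and $m(x)=x^4$. Theorem 2 of Lima et al., as printed, therefore needs a stronger bias condition.

### 2.4 Robust simultaneous confidence band

Lima et al. proposed a band based on pseudo-data and assessed it by simulation. We use random half-samples, an idea going back to Hartigan (1969). This avoids estimating $\delta_j$, which for the absolute loss would require a density estimate. Let $\mathbb E^*$ denote expectation given the data.

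**Algorithm 1**

1. Form $\mathcal S\subset\{1,\dots,n\}$ by including each index independently with probability $1/2$. Compute the estimator $\hat m_{\mathcal S}$ from these curves, with the same knots.
2. Put $S^*(x)=2n^{-1}|\mathcal S|\{\hat m_{\mathcal S}(x)-\hat m(x)\}$, with $S^*=0$ if $\mathcal S$ is empty. Let $\hat D(x)=\mathbb E^*\min\{S^*(x)^2,1\}$.
3. Let $\hat Q_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\sup_x|S^*(x)|/\hat D(x)^{1/2}$, with $0/0=0$.
4. Output the band $\hat m(x)\pm\hat Q_{1-\alpha}\hat D(x)^{1/2}$.

**Theorem 4** (Simultaneous coverage) *Assume (C1)–(C4), $\inf_xD_n(x)>0$, and $\log^{5/2}(nK)\sup_x\kappa_n(x)\to0$. For each $\alpha\in(0,1)$,*

$$
P\Big(|\hat m(x)-m(x)|\le\hat Q_{1-\alpha}\hat D(x)^{1/2}\ \text{ for all }x\in[0,1]\Big)\to1-\alpha.
$$

*Under (C6) and for fixed $m\in C^p[0,1]$, the condition on $\kappa_n$ holds if both ratios in (2), divided by $\log^5(nK)$, tend to infinity.*

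## 3 Examples

### 3.1 The effect of the loss

Let $\psi$ be odd and nonconstant. Let $F$ be symmetric, with a positive Lipschitz density $F'$ and a moment of some positive order. The derivative of $\mathbb E\psi(e+u)$ is $\int F'(z-u)\,d\psi(z)$, which is positive and Lipschitz, so (C4) holds.

The inequality in (C7) holds if $\log F'$ is Lipschitz, as for Cauchy, Student and logistic errors. It also holds if $\psi$ is constant on each side of a bounded interval. In both cases, the shifted densities are comparable wherever the increments of $\psi$ are nonzero. In the latter case, $\nu_n^2\asymp\int\{\psi(z+n^{-1/2})-\psi(z)\}^2dz$, which gives the following thresholds.

| Score | Second condition in (2) |
|---|---|
| Huber | $K\gg N/n$ |
| $\operatorname{sign}(z)\min(\lvert z\rvert,1)^{1/2}$ | $K\gg N(\log n)/n$ |
| $\operatorname{sign}(z)\min(\lvert z\rvert,1)^{a}$, $0<a<1/2$ | $K\gg N/n^{1/2+a}$ |
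| $\operatorname{sign}(z)$ | $K\gg N/\sqrt n$ |

### 3.2 Curves with a nondegenerate continuous component

Assume (C1)–(C5), $m\in C^p$ and $K\to\infty$, and let $\delta_j=\delta(x_j)$ for a fixed continuous positive function $\delta$. Suppose that each $\mathbb G_i-(\Gamma(x_j,x_l))_{j,l}$ is positive semidefinite, where $\Gamma$ is a fixed continuous kernel with $\min_x\Gamma(x,x)>0$. By Lemma 1(b) below,

$$
nD_n(x)\ge\sum_{j,l}w_j(x)w_l(x)\Gamma(x_j,x_l)\to\Gamma(x,x)/\delta(x)^2
$$

uniformly in $x$. Hence $\kappa_n(x)\le C(\sqrt nK^{-p}+\nu_n)$, and (5) holds as soon as $K^{2p}\gg n$.

For the Huber loss with $K^p\ge n$, the bound (4) is $O(n^{-1/2}\log n)$. Under (C5a), this is true however large $N$ and $K$ are. The band is valid if also $\log K=o(n^{1/5})$.

## 4 Discussion

Under a fractional moment, asymptotic normality of this estimator requires no upper bound on the spline dimension in terms of the number of curves. It requires enough knots to remove the bias and, for worst-case dependence, enough to keep the variance above the square of the nonlinear remainder.

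The necessity result concerns a class of models. Its counterexamples to the second condition use error laws that vary with $n$, and particular models can need less, as Sect. 3.2 shows. We do not claim that the rate in (4) or the logarithmic margin in Theorem 4 is optimal. Unbounded scores, irregular designs and the range $K>N/p$ are not treated, and the band has not been evaluated numerically.

## Appendix: Proofs

### A.1 Preliminary lemmas

For a sequence $(y_j)$, write $\langle y\rangle_k=L^{-1}\sum_{x_j\in I_k}y_j$. Functions inside these brackets are evaluated at the $x_j$. Each $I_k$ contains between $\lfloor L\rfloor$ and $2L$ design points.

We often use Bernstein's inequality in moment form. An average of $n$ independent centered variables, bounded by a constant and with variances at most $d^2$, has $L^q$ norm at most $C(d\sqrt{q/n}+q/n)$.

**Lemma 1** *Assume (C1) and (C4).*

*(a) Let $u=\sum_J\beta_JB_J$ and $a=\sup_{I_k}|u|$. Then $|\beta_J|\le Ca$ for $k\le J<k+p$, and $|u(x_j)|\ge ca$ for at least $cL$ design points in $I_k$.*

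*(b) For $x\in I_k$, $x_j\in I_l$ and $g\in\mathcal H$,*

$$
|w_j(x)|\le CL^{-1}e^{-c|k-l|},\qquad \sum_jw_j(x)^2\asymp L^{-1},\qquad \sum_jw_j(x)\delta_jg(x_j)=g(x).
$$

*Proof* (a) The $p$ active B-splines form a basis of the polynomials of degree less than $p$ on $I_k$. After rescaling $I_k$, only finitely many such bases occur. This gives the coefficient bound.

Let $d=\lfloor L/p\rfloor\ge L/(2p)$. Split $pd$ consecutive design points in $I_k$ into $d$ arithmetic progressions of length $p$ and step $d/N\ge1/(2pK)$. By Lagrange interpolation, each progression contains a point at which $|u|\ge ca$.

(b) By (a), $\boldsymbol\beta^{\mathrm T}\mathbb W\boldsymbol\beta=\sum_k\langle\delta u^2\rangle_k\asymp\sum_J\beta_J^2$. Thus the eigenvalues of $\mathbb W$ lie in some $[c,C]$. In the series $\mathbb W^{-1}=C^{-1}\sum_{r\ge0}(I-\mathbb W/C)^r$, the $r$th power has norm at most $(1-c/C)^r$ and bandwidth at most $r(p-1)$. The entries of $\mathbb W^{-1}$ therefore decay exponentially away from the diagonal, which proves the first claim.

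The second follows from $\sum_j\delta_jw_j(x)^2=L^{-1}\boldsymbol B(x)^{\mathrm T}\mathbb W^{-1}\boldsymbol B(x)$ and $1/p\le\sum_JB_J(x)^2\le1$. The third follows from the definition of $\mathbb W$. ∎

In particular, $\sum_j|w_j(x)|\le C$, so $|f_i|\le C$ and $D_n\le C/n$. Define

$$
\xi_j=\frac1n\sum_i\psi(e_{ij}),\qquad
H_j(v)=\frac1n\sum_i\{\psi(e_{ij})-\psi(e_{ij}-v)\},\qquad h_j=\mathbb EH_j,
$$

and let $\phi(v)=\max\{-1,\min(v,1)\}$. Both $H_j$ and $h_j$ are nondecreasing and vanish at zero. By (C3) and (C4), there is $c_1\in(0,1]$ such that, for all real $v$,

$$
c_1|\phi(v)|\le|h_j(v)|\le C|\phi(v)|,\qquad |h_j(v)-\delta_jv|\le Cv^2. \tag{6}
$$

We can therefore fix $t_0\ge1$ with $\psi(t_0)\ge3c_1/4$ and $\psi(-t_0)\le-3c_1/4$. Hence $\rho$ is coercive, and Lemma 1(a) shows that $\hat m$ exists.

Put $v_j=\hat m(x_j)-m(x_j)$. The subgradient condition for a minimum provides numbers $\eta_j\in[H_j(v_j-),H_j(v_j+)]$ such that $\pi_j=\eta_j-\xi_j$ satisfies

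$$
|\pi_j|\le1,\qquad \sum_j\pi_jg(x_j)=0\quad\text{for all }g\in\mathcal H. \tag{7}
$$

**Lemma 2** *Assume (C1), (C3) and (C4), and let $q\ge2$.*

*(a) We can write $\eta_j=A_j\phi(v_j)+z_j$, where $c\le A_j\le C$, $|z_j|\le Z_j$ and $\|Z_j\|_{(q)}\le Cq/n$.*

*(b) There are finite random variables $T_j\ge1$ such that $|v_j|>T_j$ implies $\pi_j\operatorname{sign}(v_j)\ge c_1/4$, and $P(T_j>1)\le2e^{-cn}$. Under (C5a), $P(T_j>t)\le2e^{-cn}t^{-cn}$ for all $t\ge1$.*

*(c) For an interval $I=[a,a']$, let $O_j(I)$ be the oscillation of $H_j-h_j$ on $I$, and let $d=\max_i\|\psi(e_{ij}-a)-\psi(e_{ij}-a')\|_{(2)}$. Then*

$$
\|O_j(I)\|_{(q)}\le C(d\sqrt{q/n}+q/n),\qquad \|O_j(I)\|_{(2)}\le Cd/\sqrt n.
$$

*Proof* (a) Call $t\in\{1,1/2,1/4,\dots\}$ bad if $|H_j(v)-h_j(v)|>|h_j(v)|/2$ for $v=t$ or $v=-t$. The summands of $H_j(v)$ have a common sign and are bounded by $2$. By Chernoff's inequality and (6), $t$ is bad with probability at most $4e^{-cnt}$.

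Let $Z_j^0$ be the largest bad value, or zero if there is none. Summing gives $P(Z_j^0\ge t)\le Ce^{-cnt}$ for $t\ge1/n$, so $\|Z_j^0\|_{(q)}\le Cq/n$.

If $|\phi(v)|>2Z_j^0$, comparison with the neighboring dyadic points, together with $|H_j|\le2$, gives $|H_j(v)|\asymp|\phi(v)|$. Otherwise $|H_j(v)|\le CZ_j^0$: this is trivial if $Z_j^0=0$ or $Z_j^0\ge1/4$, and follows by comparison with $\pm2Z_j^0$ in the remaining case. Thus, with $Z_j=CZ_j^0$,

$$
c|\phi(v)|-Z_j\le|H_j(v)|\le C|\phi(v)|+Z_j\quad\text{for all }v.
$$

These bounds pass to one-sided limits. Since $\eta_jv_j\ge0$, the decomposition follows.

(b) Let $T_j$ be the infimum of all $t\ge1$ for which

$$
\frac1n\sum_i\psi(e_{ij}-t)\le-\frac{c_1}4,\qquad \frac1n\sum_i\psi(e_{ij}+t)\ge\frac{c_1}4.
$$

Monotonicity gives the stated implication. Hoeffding's inequality and (6) bound $P(T_j>1)$.

For $t\ge2t_0$, both inequalities hold unless more than $c_1n/4$ of the $|e_{ij}|$ exceed $t/2$. In particular, $T_j$ is finite. Under (C5a), for $t$ above a sufficiently large constant,

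$$
P(T_j>t)\le2^n\{C_0(2/t)^\gamma\}^{c_1n/4}\le t^{-cn}.
$$

Combine the two probability bounds and decrease $c$.

(c) The functions $\varphi_i(v)=\psi(e_{ij}-a)-\psi(e_{ij}-v)$ increase on $I$ from $0$ to some $\Psi_i\le2$. Put $\Psi^2=\sum_i\Psi_i^2$. For $t_1<\dots<t_r$ in $I$, monotonicity gives

$$
\sum_{l<r}\sum_i\{\varphi_i(t_{l+1})-\varphi_i(t_l)\}^2\le\Psi^2.
$$

Hence an $\epsilon$-separated subset of $\{(\varphi_i(v))_i:v\in I\}\subset\mathbb R^n$ has at most $1+\Psi^2/\epsilon^2$ elements. Symmetrization and the sub-Gaussian entropy bound (van der Vaart and Wellner 1996, Sects. 2.2–2.3) yield

$$
\|O_j(I)\|_{(q)}\le\frac{C\sqrt q}{n}\left\|\int_0^\Psi\sqrt{\log(2+\Psi^2/\epsilon^2)}\,d\epsilon\right\|_{(q)}
\le\frac{C\sqrt q}{n}\|\Psi\|_{(q)}.
$$

Finally, $\mathbb E\Psi^2\le nd^2$, and Bernstein's inequality gives $\|\Psi^2\|_{(q/2)}\le C(nd^2+q)$. ∎

### A.2 Localization and consistency

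Choose $\tilde m\in\mathcal H$ with $\|\tilde m-m\|_\infty=b$. Write

$$
u=\hat m-\tilde m=\sum_J\beta_JB_J,\qquad a_k=\sup_{I_k}|u|,\qquad \Lambda(a)=a\phi(a)=\min(a^2,|a|),
$$

and set

$$
X_k=b+\langle Z\rangle_k+\sum_{J=k}^{k+p-1}|\langle\xi B_J\rangle_k|.
$$

For a small constant $\epsilon_0>0$ chosen below, let $U_k$ be the smallest $t\ge1$ with $\langle1\{T>t\}\rangle_k\le\epsilon_0$. By Markov's inequality,

$$
P(U_k>t)\le C\max_jP(T_j>t),\qquad t\ge1. \tag{8}
$$

**Lemma 3** (Localization) *Under (C1)–(C4), there is a constant $\theta\in(0,1)$ such that, for every realization of the data and every $k_0$,*

$$
\Lambda(a_{k_0})\le C\sum_k\theta^{|k-k_0|}\big(X_k^2+U_k1\{U_k>1\}\big). \tag{9}
$$

*Proof* Take $\theta\ge1/2$, put $\omega_J=\theta^{|J-k_0|}$, and define $\tilde u=\sum_J\omega_J\beta_JB_J$. By Lemma 1(a), the coefficients of $\tilde u/\omega_k$ active on $I_k$ are bounded by $Ca_k$, and

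$$
|\tilde u/\omega_k-u|\le C(1-\theta)a_k\quad\text{on }I_k. \tag{10}
$$

These constants do not depend on $\theta$. Put $E_k=\langle\pi\tilde u\rangle_k/\omega_k$. By (7), $\sum_k\omega_kE_k=0$. We bound $E_k$ below in two ways.

First, since $|v_j-u(x_j)|\le b$, Lemma 2(a) gives

$$
\pi_j=A_j\phi(u(x_j))+z_j'-\xi_j,\qquad |z_j'|\le Z_j+Cb.
$$

Lemma 1(a) gives $\langle A\phi(u)u\rangle_k\ge c\Lambda(a_k)$. Using (10) and $|\phi(u)|\le\phi(a_k)$ on $I_k$, we obtain

$$
E_k\ge\{c-C(1-\theta)\}\Lambda(a_k)-Ca_kX_k. \tag{11}
$$

Second, consider $x_j\in I_k$. If $T_j\le U_k$ and $|u(x_j)|>U_k+1$, then Lemma 2(b) and $b\le1$ give $\pi_ju(x_j)\ge(c_1/4)|u(x_j)|$. For all other $j$, we have $\pi_ju(x_j)\ge(c_1/4-2)|u(x_j)|$. Therefore

$$
\langle\pi u\rangle_k\ge(c_1/4)\langle|u|\rangle_k-2\epsilon_0a_k-8U_k.
$$

Lemma 1(a) gives $\langle|u|\rangle_k\ge ca_k$. Fixing $\epsilon_0$ small enough and using (10), we get

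$$
E_k\ge\{c-C(1-\theta)\}a_k-8U_k. \tag{12}
$$

Fix $\theta$ so close to $1$ that both expressions in braces are at least some $c_2>0$. If $X_k$ is below a sufficiently small constant, then $Ca_kX_k\le(c_2/2)\Lambda(a_k)+C'X_k^2$, as one sees by treating $a_k\le1$ and $a_k>1$ separately. In that case use (11). Otherwise $U_k\le CX_k^2+U_k1\{U_k>1\}$, and we use (12). In both cases,

$$
E_k\ge(c_2/2)\Lambda(a_k)-C\big(X_k^2+U_k1\{U_k>1\}\big).
$$

Multiply by $\omega_k$, sum over $k$, and use $\omega_{k_0}=1$. ∎

*Proof of Theorem 1* Let $r_q=s\sqrt q+q/n+b$, which is bounded for $q\le n$. Each $\langle\xi B_J\rangle_k$ is an average of $n$ independent centered variables bounded by $2$, with variances at most $\sigma^2$. Bernstein's inequality, Minkowski's inequality and Lemma 2(a) give $\|X_k\|_{(2q)}\le Cr_q$.

Under (C5a), let $\Omega$ be the whole space. Integrating the tail bound from (8) and Lemma 2(b) gives, for $q\le cn$,

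$$
\|U_k1\{U_k>1\}\|_{(q)}\le Ce^{-c'n/q}\le C(q/n)^2.
$$

If only (C5b) holds, take $\Omega=\{U_k=1\text{ for all }k\}$. Then $P(\Omega^c)\le CKe^{-cn}\le Ce^{-c'n}$.

In either case, the right side $\Xi$ of (9) satisfies $\|1_\Omega\Xi\|_{(q)}\le Cr_q^2$ by Minkowski's inequality. No independence between knot intervals is needed. Since $a_{k_0}\le\Xi^{1/2}+\Xi$, (3) follows.

Taking $q=2$ and integrating over $x$ gives the $L^2$ rate. For the uniform rate, take $q=2+\log K$ and bound the $L^q$ norm of a maximum of $K$ variables by $K^{1/q}$ times their largest $L^q$ norm. ∎

*Proof of Remark 2* One tail of the error distribution, say the right one, has no finite moment of positive order. For $J=p,2p,\dots\le K$, the blocks $I_{J-p+1}\cup\dots\cup I_J$ supporting $B_J$ are disjoint. Let $M_J$ be the minimum of the $np^2$ errors in block $J$. Then $\mathbb E(M_J-t_0)_+^2=\infty$, since otherwise $P(e_{11}>t)^{np^2}=O(t^{-2})$.

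If $\hat m(x_j)<M_J-t_0$ throughout the block, then all its $\pi_j$ are negative, contradicting (7) with $g=B_J$. Equivalence of norms on polynomials now gives

$$
\|\hat m\|_2^2\ge cK^{-1}\sum_J(M_J-t_0)_+^2.
$$

The summands are i.i.d. with infinite mean, so the right side diverges in probability. ∎

### A.3 Bahadur representation and normality

**Lemma 4** *Assume (C1)–(C5), and let $R=\hat m-m-\bar f$. For $2\le q\le cn$,*

$$
\max_k\Big\|1_\Omega\sup_{I_k}|R|\Big\|_{(q)}\le C(b+q\tau). \tag{13}
$$

*If $b=0$ and (C5a) holds, then with $r=s+1/n$,*

$$
\sup_x\mathbb E|R(x)|\le C\{\nu(r)/\sqrt n+r^2\}. \tag{14}
$$

*Proof* Equation (7) gives $\bar f(x)=\sum_jw_j(x)\eta_j$, and Lemma 1(b) gives $u(x)=\sum_jw_j(x)\delta_ju(x_j)$. Hence

$$
\sup_{I_k}|R|\le Cb+C\sum_le^{-c|k-l|}\langle|\eta-\delta v|\rangle_l. \tag{15}
$$

For $r>0$, define

$$
V_j=\sup_v\frac{|H_j(v)-h_j(v)|}{(1+|v|/r)^2}\le C\sum_{l\ge0}4^{-l}O_j([-2^lr,2^lr]).
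$$

Since $\nu(2^lr)\le2^l\nu(r)$, Lemma 2(c) yields

$$
\|V_j\|_{(q)}\le C\{\nu(r)\sqrt{q/n}+q/n\},\qquad \|V_j\|_{(2)}\le C\nu(r)/\sqrt n. \tag{16}
$$

By (6), for every $v$ and every $\eta\in[H_j(v-),H_j(v+)]$,

$$
|\eta-\delta_jv|\le V_j(1+|v|/r)^2+Cv^2. \tag{17}
$$

Choose $r=r_q$. Hölder's inequality and Theorem 1 at order $4q$ bound the left side of (13) by

$$
C\{b+\nu(r_q)\sqrt{q/n}+q/n+r_q^2\}.
$$

Here $r_q^2\le C(q/n+b)$ and $\nu(r_q)\le\sqrt q\,\nu(s)+C\sqrt{q/n}+C\sqrt b$. This proves (13).

For (14), take $r=s+1/n$ in (17), and use the Cauchy–Schwarz inequality with the second bound in (16). ∎

*Proof of Theorem 2* Write $\kappa=\kappa_n(x)$. We may assume $\kappa\le1$. Also $\kappa\ge cn^{-1/2}$, because $\tau\ge1/n$ and $D_n\le C/n$.

Since $|f_i|\le C$, the classical Berry–Esseen theorem bounds the Kolmogorov distance between $\bar f(x)/\sqrt{D_n(x)}$ and $N(0,1)$ by $C/(n\sqrt{D_n(x)})\le C\kappa$. With $q=2+\log(1/\kappa)$, Markov's inequality and (13) give

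$$
P\big(|R(x)|>Cq\kappa\sqrt{D_n(x)}\big)\le e^{-q}+P(\Omega^c)\le C\kappa.
$$

As $\Phi$ is Lipschitz, (4) follows.

Under (C6), Lemma 1(b) gives $D_n(x)\ge cK/(nN)$. For $m\in C^p$, therefore,

$$
\sup_x\kappa_n(x)^2=O\left(\frac{nN}{K^{2p+1}}+\frac{N\nu_n^2}{K}\right), \tag{18}
$$

which proves (5). ∎

### A.4 Proof of Theorem 3

Sufficiency follows from Theorem 2. For necessity, note that all $\delta_j$ equal one constant $\delta$, that $\sum_jw_j(x)=1/\delta$, and that $\Omega$ is the whole space. It suffices to construct counterexamples along a subsequence.

**Step 1: the modulus.** Let $\mu(r)=\|\psi(e+r)-\psi(e)\|_{(2)}$. Split an increment of length $kr\le1$, with $k$ an integer, into $k$ nonnegative increments of length $r$. Dropping the cross terms gives a lower bound, and Minkowski's inequality gives an upper bound. By (C7),

$$
c\sqrt k\,\mu(r)\le\mu(kr)\le Ck\mu(r). \tag{19}
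$$

In the supremum defining $\nu(r)$, the terms with $\lambda r\le1/2$ are at most $C\mu(r)$, by (C7) and (19). The others are at most $4r\le C\mu(r)$, by (6). Since also $\nu\ge\mu$, we have $\nu(r)\asymp\mu(r)$ for $r\le1$. This proves the last assertion of the theorem.

Suppose now that the second condition in (2) fails. Along a subsequence, $L\nu_n^2\ge c$, and either $n\nu_n^2$ is bounded or it tends to infinity. Steps 2 and 3 treat these cases. In both, take $m=0$, fix any $x$, and write $w_j=w_j(x)$.

**Step 2: $n\nu_n^2$ is bounded.** Then $L\ge cn$. With probability $1/n$, let all coordinates of $\boldsymbol e_i$ equal a single draw from $F$. Otherwise let them be independent draws from $F$. The score covariance is

$$
\lambda_F\{(1-n^{-1})I+n^{-1}\boldsymbol1\boldsymbol1^{\mathrm T}\},
$$

so this law belongs to $\mathcal P_N(F)$. Moreover, $s\le C/n$ and $D_n(x)\asymp n^{-2}$.

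By (19) with $k=\lfloor\sqrt n\rfloor$, we have $\nu(1/n)\le Cn^{-1/4}\nu_n=O(n^{-3/4})$. Thus (14) gives $R(x)=O_P(n^{-5/4})=o_P(\sqrt{D_n(x)})$.

The variables $f_i(x)/(n\sqrt{D_n(x)})$ are i.i.d. and centered, with variance $1/n$. On a constant curve, such a variable equals $\psi(e)/(\delta n\sqrt{D_n(x)})$. Its absolute value therefore exceeds a fixed positive constant with probability at least $c/n$. Lindeberg's condition fails, and the necessity part of the Lindeberg–Feller theorem rules out (5).

**Step 3: $n\nu_n^2\to\infty$.** Put $\tau_*=\nu_n/\sqrt n$. Then

$$
L\to\infty,\qquad n^{-1}\ll\tau_*\ll n^{-1/2},\qquad \tau+(nL)^{-1/2}\le C\tau_*.
$$

We construct two laws with the same $D_n(x)$ under which the second moments of $\hat m(x)$ differ by order $D_n(x)$.

*Construction.* Write $w_j=g_0(x_j)/L$, where $g_0=\boldsymbol B(x)^{\mathrm T}\mathbb W^{-1}\boldsymbol B(\cdot)$ is a bounded spline. Because $\sum_jw_j=1/\delta$ and the weights decay exponentially, some interval $I_k$ has $\sup_{I_k}|g_0|\ge c$. Set

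$$
g=\nu_n+\tfrac14\{B_{k+p-1}-B_{k+p-1}(x)\},\qquad g_j=g(x_j).
$$

Then $g\in\mathcal H$, $g(x)=\nu_n$ and $|g|\le1/2$. The function $B_{k+p-1}$ vanishes at the left endpoint of $I_k$, and its supremum on $I_k$ is at least $c$ by Lemma 1(a). Hence $\sup_{I_k}|g|\ge c$.

For polynomials of bounded degree, compactness shows that the supremum norm of a product is at least a constant times the product of the norms. Markov's polynomial inequality then gives a subinterval of $I_k$, of length $c/K$, on which $|g_0g|\ge c$. Let $\mathcal A$ index its design points. Then $|\mathcal A|\asymp L$. On $\mathcal A$, each of $w_j$ and $g_j$ has constant sign, with

$$
|w_j|\ge c/L,\qquad |g_j|\ge c. \tag{20}
$$

Let each curve be of type 1 or type 2 with equal probability, and let $e_i^\circ\sim F$. All random ingredients below are independent.

- For type 1, set $e_{ij}=\varepsilon_{ij}e_i^\circ$, where $\varepsilon_{ij}\in\{-1,1\}$ has mean $g_j$.
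- For type 2 under the law $P'$, let all coordinates be independent draws from $F$.
- For type 2 under the law $P''$, set $e_{ij}=\varepsilon_{ij}e_i^\circ$ with fair signs for $j\in\mathcal A$, and use independent draws from $F$ elsewhere.

By symmetry, all marginals equal $F$. Since $\psi$ is odd, both laws have score covariance

$$
\lambda_F\{I-\tfrac12\operatorname{diag}(g_j^2)+\tfrac12(g_jg_l)_{j,l}\}.
$$

Both therefore belong to $\mathcal P_N(F)$ and share the variance

$$
D_n(x)=\frac{\lambda_F}n\Big\{\sum_jw_j^2(1-g_j^2/2)+\frac{\nu_n^2}{2\delta^2}\Big\}\asymp\tau_*^2.
$$

Bernstein's inequality and (13) give $\|\hat m(x)\|_{(4)}\le C\tau_*$. If (5) held under both laws, uniform integrability would imply

$$
\mathbb E_{P''}\hat m(x)^2-\mathbb E_{P'}\hat m(x)^2=o(\tau_*^2). \tag{21}
$$

*A second-order approximation.* Define

$$
\zeta=\frac1{n\delta}\sum_{i\text{ of type 1}}\psi(e_i^\circ),\qquad y_j=\zeta g_j,\qquad
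M=\zeta g(x)+\frac1n\sum_{i,j}w_j\psi(e_{ij}-y_j).
$$

By Lemma 1(b),

$$
\bar f(t)-\zeta g(t)=\frac1n\sum_{i,j}w_j(t)\big[\psi(e_{ij})-1\{i\text{ of type 1}\}g_j\psi(e_i^\circ)\big].
$$

Under either law, the terms in square brackets are bounded, centered and uncorrelated. The left side thus has $L^2$ norm at most $C(nL)^{-1/2}$. Together with (13), this gives

$$
\max_j\|v_j-y_j\|_{(2)}\le C\tau_*=o(n^{-1/2}). \tag{22}
$$

Equation (7) and Lemma 1(b) also give

$$
\hat m(x)-M=\sum_jw_jd_j,\qquad d_j=\{H_j(y_j)-\delta y_j\}-\{\eta_j-\delta v_j\}.
$$

Both $v_j$ and $y_j$ have $L^{16}$ norms of order at most $n^{-1/2}$. Hence (16) and (17), with $r=n^{-1/2}$, give $\max_j\|d_j\|_{(4)}\le C\tau_*$.

To improve this bound, fix integers $k_1,k_2$. Divide $[-k_1n^{-1/2},k_1n^{-1/2}]$ into $2k_1k_2$ intervals of length $n^{-1/2}/k_2$. By (C7), (19) and Lemma 2(c), the largest oscillation of $H_j-h_j$ over these intervals has $L^4$ norm at most

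$$
C(k_1k_2)^{1/4}(k_2^{-1/2}\tau_*+n^{-1}).
$$

By (22) and Chebyshev's inequality, outside an event of probability $Ck_1^{-2}+o(1)$, the points $v_j$ and $y_j$ lie in the interior of the large interval and in equal or adjacent subintervals. Then $|d_j|$ is at most four times that largest oscillation plus $Ck_1^2/n$, by (6).

Let $n\to\infty$, then $k_2\to\infty$, then $k_1\to\infty$. This shows that $\max_jP(|d_j|>\epsilon\tau_*)\to0$ for every $\epsilon>0$. The fourth-moment bound now gives $\max_j\|d_j\|_{(2)}=o(\tau_*)$. Consequently, under both laws,

$$
\mathbb E\hat m(x)^2=\mathbb EM^2+o(\tau_*^2). \tag{23}
$$

*Comparison of the two laws.* Condition on the types and on all variables of the type 1 curves. These have the same distribution under both laws, and they determine the $y_j$ and the number $n_2$ of type 2 curves. The conditional mean of $M$ is the same under both laws, because the marginals agree.

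Put $\chi_j=\{\psi(e+y_j)-\psi(e-y_j)\}/2$, with a new variable $e\sim F$. Averaging $\psi(\varepsilon e-y_j)$ over a fair sign $\varepsilon$ gives $-\chi_j$. For distinct $j,l\in\mathcal A$, the conditional covariance of $\psi(e_{ij}-y_j)$ and $\psi(e_{il}-y_l)$ on a type 2 curve is therefore $\operatorname{Cov}_e(\chi_j,\chi_l)$ under $P''$, and zero under $P'$. All other variances and covariances agree. It follows that

$$
\mathbb E_{P''}M^2-\mathbb E_{P'}M^2
=\mathbb E\left[\frac{n_2}{n^2}\left\{\operatorname{Var}_e\Big(\sum_{j\in\mathcal A}w_j\chi_j\Big)-\sum_{j\in\mathcal A}w_j^2\operatorname{Var}_e\chi_j\right\}\right].
$$

Since $\operatorname{Var}_e\chi_j\le\nu_n^2(1+\sqrt n|\zeta|)^2$, the subtracted term contributes $O(\tau_*^2/L)=o(\tau_*^2)$.

By the central limit theorem, the event $\{1\le\sqrt n\zeta\le2,\ n_2\ge n/3\}$ has probability bounded away from zero. On it, (20) and the constancy of the signs give

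$$
\Big|\sum_{j\in\mathcal A}w_j\chi_j\Big|\ge c\{\psi(e+cn^{-1/2})-\psi(e)\}.
$$

By Step 1, the second moment of this sum with respect to $e$ is at least $c\nu_n^2$. By (6), its mean is $O(n^{-1/2})=o(\nu_n)$. Therefore $\mathbb E_{P''}M^2-\mathbb E_{P'}M^2\ge c\tau_*^2$. Together with (23), this contradicts (21).

**Step 4: the bias condition.** It remains to treat the case where the second condition in (2) holds and the first fails. Then $L=o(n)$ and, along a subsequence, $(nL)^{-1}\le CK^{-2p}$.

Take independent errors and $m(x)=x^p$. Theorem 1 and Lemma 1 give

$$
\sup_x\|\hat m(x)-m(x)\|_{(2)}\le CK^{-p},\qquad \sup_xD_n(x)\le CK^{-2p}.
$$

If (5) holds at $x$, every subsequential limit of $K^p\{\hat m(x)-m(x)\}$ is a centered, possibly degenerate, normal law. Uniform integrability then gives $K^p\{\mathbb E\hat m(x)-m(x)\}\to0$. If this held for every $x$, dominated convergence would imply

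$$
K^p\int_0^1|\mathbb E\hat m(x)-x^p|\,dx\to0.
$$

However, $\mathbb E\hat m$ is a polynomial of degree less than $p$ on each $I_k$. By rescaling, the $L^1(I_k)$ distance from $x^p$ to such polynomials is $c_pK^{-p-1}$, with $c_p>0$. Summing over $k$ gives a contradiction. ∎

### A.5 Proof of Theorem 4

We use three published results. The first two are from Chernozhukov et al. (2022). The third is Nazarov's inequality (Chernozhukov et al. 2017, Lemma A.1). Distances between random variables are Kolmogorov distances between their laws. Let $G$ be a centered Gaussian vector in $\mathbb R^d$, $d\ge2$, with variances in $[1/2,2]$.

- **(G1)** Let $W_1,\dots,W_n$ be independent centered vectors with coordinates bounded by $M\ge1$, and suppose that $n^{-1/2}\sum_iW_i$ has the same covariance as $G$. Then $\|n^{-1/2}\sum_iW_i\|_\infty$ and $\|G\|_\infty$ are at distance at most $C\{M^2\log^5(dn)/n\}^{1/4}$.
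- **(G2)** If the covariance of a centered Gaussian vector $G'$ differs entrywise from that of $G$ by at most $\Delta$, then $\|G'\|_\infty$ and $\|G\|_\infty$ are at distance at most $C\Delta^{1/2}\log d$.
- **(G3)** For all $t$ and $a>0$, $P(t<\|G\|_\infty\le t+a)\le Ca\sqrt{\log d}$.

Put $l_n=\log(nK)$, $\kappa=\sup_x\kappa_n(x)$ and $\underline D=\inf_xD_n(x)$, so that $b+\tau=\kappa\underline D^{1/2}$. Since $\kappa\ge cn^{-1/2}$, the hypothesis implies $l_n=o(n^{1/5})$. In particular, (C5b) holds.

**Step 1: linearization.** Let $\varepsilon_i=2\cdot1\{i\in\mathcal S\}-1$, and define

$$
f^*=\frac2n\sum_{i\in\mathcal S}(f_i-\bar f)=\frac1n\sum_i\varepsilon_i(f_i-\bar f).
$$

For nonempty $\mathcal S$, we have $S^*-f^*=2n^{-1}|\mathcal S|(R_{\mathcal S}-R)$, where $R_{\mathcal S}$ is the remainder for the subsample.

Outside an event of probability $e^{-cn}$, $|\mathcal S|\ge n/3$. Given such an $\mathcal S$, the subsample satisfies the same assumptions, has the same weights $w_j$, and has its value of $\tau$ bounded by $3\tau$. Apply (13) with $q=l_n$ to both samples and use $K^{1/q}\le e$. We obtain

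$$
\big\|\min(\|R\|_\infty,1)\big\|_{(2)}+\big\|\min(\|S^*-f^*\|_\infty,1)\big\|_{(2)}\le Cl_n\kappa\underline D^{1/2}. \tag{24}
$$

The exceptional events are absorbed because $\kappa\underline D^{1/2}\ge1/n$.

**Step 2: covariance estimation.** The functions $\tilde f_i=f_i/(nD_n)^{1/2}$ are bounded by some $M$ with $1\le M\le C\kappa\sqrt n$. By Markov's polynomial inequality, the bounded splines $f_i$ are $CK$-Lipschitz. So is $(nD_n)^{1/2}=(n^{-1}\sum_i\mathbb Ef_i^2)^{1/2}$. Hence each $\tilde f_i$ is $CKn$-Lipschitz. Moving $x$ to the nearest point of an equally spaced grid of $Kn^4$ points changes $\tilde f_i(x)$ by at most $Cn^{-3}$.

Let $\Sigma(x,x')=n^{-1}\sum_i\mathbb E\tilde f_i(x)\tilde f_i(x')$, so that $\Sigma(x,x)=1$. Let $\hat\Sigma$ be the empirical covariance of the $\tilde f_i$, with divisor $n$. The products $\tilde f_i(x)\tilde f_i(x')$ are bounded by $M^2$ and have average variance at most $M^2$. Bernstein's inequality for these products and for the sample means, with a union bound over the grid, gives

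$$
\sup_{x,x'}|\hat\Sigma(x,x')-\Sigma(x,x')|=O_P(\kappa l_n^{1/2}). \tag{25}
$$

Now $\mathbb E^*f^*(x)^2=D_n(x)\hat\Sigma(x,x)$. Since $|f_i|\le C$, Hoeffding's inequality shows that truncating $f^*(x)^2$ at $1$ changes this expectation by at most $Ce^{-cn}$. The conditional Minkowski inequality, (24) and (25) therefore yield

$$
\sup_x\big|\{\hat D(x)/D_n(x)\}^{1/2}-1\big|=O_P(l_n\kappa). \tag{26}
$$

**Step 3: Gaussian approximation.** The grid maxima of $|\bar f|/\sqrt{D_n}$ and $|f^*|/\sqrt{D_n}$ are $O_P(l_n^{1/2})$, by the inequalities of Bernstein and Hoeffding. By (24) and (26), they differ from

$$
\sup_x\frac{|\hat m(x)-m(x)|}{\hat D(x)^{1/2}}\qquad\text{and}\qquad\sup_x\frac{|S^*(x)|}{\hat D(x)^{1/2}}, \tag{27}
$$

respectively, by $O_P(l_n^{3/2}\kappa)=o_P(l_n^{-1/2})$.

Let $G$ be centered Gaussian with covariance $\Sigma$ on the grid. Apply (G1) to the first grid maximum. For the second, work on the event that all $\hat\Sigma(x,x)$ lie in $[1/2,2]$, apply (G1) conditionally on the data, and then use (G2) and (25). In both cases, the distance to $\|G\|_\infty$ is $O_P\{(\kappa^2l_n^5)^{1/4}\}=o_P(1)$.

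By (G3), the perturbations of size $o_P(l_n^{-1/2})$ are negligible. For the conditional law, this step also uses Markov's inequality. Thus the distribution function of the first statistic in (27), and the conditional distribution function of the second, are uniformly within $o_P(1)$ of the continuous distribution function of $\|G\|_\infty$.

For each small $\epsilon>0$, with probability tending to one, $\hat Q_{1-\alpha}$ therefore lies between the $(1-\alpha-\epsilon)$- and $(1-\alpha+\epsilon)$-quantiles of $\|G\|_\infty$. Letting $\epsilon\downarrow0$ proves the coverage statement. The last assertion follows from (18). ∎
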